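\documentclass[11pt]{amsart}

\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\usepackage[margin = 1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dgm}{Dgm}

\begin{document}

\title[Nonembeddability into Wasserstein Spaces of Smaller Exponent]{Nonembeddability of Persistence Diagrams into Wasserstein Spaces of Smaller Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein spaces over $\R^3$ can coarsely contain all finite metric spaces at once, so the usual obstructions to coarse embeddings do not apply to them. We prove that a Banach space which embeds coarsely or uniformly into the $q$-Wasserstein space over $\R^d$, or into persistence diagrams with the $q$-Wasserstein metric, nevertheless has cotype $\max\{q,2\}+\eps$ for every $\eps>0$. It follows that $\ell_p$ coarsely embeds into these spaces exactly when $p \leq \max\{q,2\}$, and that persistence diagrams with the $p$-Wasserstein metric coarsely embed into none of them when $p > \max\{q,2\}$.
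\end{abstract}

\maketitle

\section{Introduction}

Feature maps from persistence diagrams to a Hilbert space must distort the Wasserstein metrics. \citet{CB} studied this for bi-Lipschitz maps. \citet{BW} ruled out even coarse embeddings for the bottleneck metric, and \citet{W} did so for the $p$-Wasserstein metric with $p>2$. Wagner's proof finds the finite subsets of $\ell_p^n$ among the diagrams. It then uses the theorem of \citet{N05} that coarse embeddability into a Hilbert space is decided by finite subsets, and the theorem of \citet{JR} that $\ell_p$ has no such embedding. One might hope that a nonlinear target does better. Can diagrams with the $p$-Wasserstein metric be represented by diagrams, or by probability measures, with a more convenient exponent $q$ such as $1$ or $2$?

For sequence spaces the answer is known. \citet{MN} proved that a coarse embedding into a Banach space of nontrivial type cannot decrease the infimal cotype, so $\ell_p$ does not coarsely embed into $\ell_q$ when $p>\max\{q,2\}$. Finite cotype of the target alone is not enough \citep{CL}. For Wasserstein targets there is a more basic difficulty. \citet{ANN} showed that for $q>1$ all finite metric spaces coarsely embed into the $q$-Wasserstein space over $\R^3$ with the same distortion functions. No argument through finite subsets alone can therefore exclude a coarse embedding into that space.

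In this paper we show that Wasserstein spaces nonetheless restrict cotype to the same exponent as $\ell_q$ does (Theorem \ref{thm:main}). This determines which spaces $\ell_p$ they coarsely contain. It also shows that for $p>2$ the $p$-Wasserstein metric on diagrams cannot be coarsely represented with any smaller exponent, in any dimension. The case $q=2$ contains Wagner's theorem. We get around the universality for finite spaces by keeping track of total persistence. A finite configuration of diagrams can violate the inequality of Mendel and Naor, but only very far from the empty diagram, and a coarse embedding of a whole Banach space cannot move that far.

\section{Background}

\subsection{Spaces of diagrams and measures}
We use diagrams on a metric pair, as in \citet{BE} and \citet{CGGM}. The norm $|\cdot|$ is Euclidean. Another norm on $\R^d$ would change the metrics below by a bounded factor.

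\begin{definition}
Let $A\subseteq \R^d$ be nonempty and closed, and let $\delta(y)$ be the distance from $y$ to $A$. A \emph{diagram} is a countable family $D$ of points of $\R^d\setminus A$, with repetition allowed. For a finite diagram $D$ and a function $\psi$ on $\R^d$, write $\psi(D)=\sum_{y\in D}\psi(y)$.
\end{definition}

\begin{definition}
A \emph{partial matching} between diagrams $D$ and $D'$ is a bijection between a subfamily of $D$ and a subfamily of $D'$. For $1\leq q\leq\infty$, its \emph{$q$-cost} is the $\ell_q$ norm of the list containing $|y-y'|$ for each matched pair and $\delta(y)$ for each unmatched point of either diagram. Let $w_q(D,D')$ be the infimum of the $q$-costs. The metric space $\Dgm_q(\R^d,A)$ consists of the diagrams with $w_q(D,\emptyset)<\infty$, where diagrams at distance zero are identified. The usual space of \emph{persistence diagrams} is the case $d=2$, $A=\{(s,t) \mid s\geq t\}$, and is denoted $\Dgm_q$.
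\end{definition}

\begin{definition}
For $1\leq q<\infty$, let $\PP_q(\R^d)$ be the set of Borel probability measures on $\R^d$ with finite $q$-th moment. Its metric is given by $w_q(\mu,\nu)^q=\inf\int|y-y'|^q\,d\pi(y,y')$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$. By a \emph{$q$-Wasserstein space} we mean any of the spaces $\Dgm_q(\R^d,A)$ or $\PP_q(\R^d)$. Its base point $o$ is the empty diagram or the point mass at the origin, respectively.
\end{definition}

\subsection{Coarse embeddings and cotype}

\begin{definition}
A map $\Phi:(X,d)\to(Y,d')$ is a \emph{coarse embedding} if
\[
\rho_-(d(x,x'))\leq d'(\Phi(x),\Phi(x'))\leq\rho_+(d(x,x'))\qquad\text{for all }x,x'\in X,
\]
for some non-decreasing $\rho_\pm:[0,\infty)\to[0,\infty)$ with $\rho_-$ unbounded. It is a \emph{uniform embedding} if it is injective and both $\Phi$ and $\Phi^{-1}$ are uniformly continuous.
\end{definition}

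Throughout, $\eps_1,\eps_2,\dots$ are independent random signs and $G_1,G_2,\dots$ are independent standard Gaussian variables.

\begin{definition}
A Banach space $X$ has \emph{cotype $p$} if there is a constant $C$ such that $(\sum_j\|x_j\|^p)^{1/p}\leq C\,\E\|\sum_j\eps_jx_j\|$ for every finite family $(x_j)$ in $X$.
\end{definition}

We will use the following results. The first is stated in combination with Kahane's inequality.

\begin{theorem}[\citealt{MP}]
\label{thm:mp}
Suppose a Banach space $X$ does not contain the spaces $\ell_\infty^n$ with uniformly bounded linear distortion, and let $1\leq q<\infty$. Then there is a constant $C$ such that $(\E\|\sum_jG_jx_j\|^q)^{1/q}\leq C\,\E\|\sum_j\eps_jx_j\|$ for every finite family $(x_j)$ in $X$.
\end{theorem}

\begin{theorem}[\citealt{A}]
\label{thm:assouad}
For $d\geq1$ and $0<\alpha\leq1$ there are $d'$, $C$ and a map $\iota:\R^d\to\R^{d'}$ with $C^{-1}|y-y'|^\alpha\leq|\iota(y)-\iota(y')|\leq C|y-y'|^\alpha$ for all $y,y'$.
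\end{theorem}

Applying $\iota$ with $\alpha=p/q$ to a diagram and to the set $A$, or pushing a measure forward by $\iota$, gives the following.

\begin{corollary}
\label{cor:snowflake}
Let $1\leq p\leq q<\infty$. Every $p$-Wasserstein space maps into a $q$-Wasserstein space of the same kind, possibly in a higher dimension, so that $w_q$ is comparable to $w_p^{p/q}$. This map is both a coarse and a uniform embedding.
\end{corollary}

\begin{theorem}[\citealt{N06,AB}]
\label{thm:lp}
If $1\leq q<\infty$ and $1\leq p\leq\max\{q,2\}$, then $\ell_p$ coarsely embeds into $\ell_q$.
\end{theorem}

\section{Coarse embeddability into spaces with the $w_q$ metric}

We first prove an inequality for maps from a torus into a $q$-Wasserstein space, and then apply it to tori inside a Banach space. The form of the inequality, and the plan of smoothing the map and estimating all of its partial derivatives together, come from \citet{MN}. Here the smoothing is done by averaging diagrams as measures, and the derivatives are tested against Kantorovich potentials.

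Through the proof of Theorem \ref{thm:ineq} we assume $2\leq q<\infty$. The constants $C$, and those implicit in $\lesssim$, depend only on $q$ and $d$. The first lemma supplies the potentials. It is a smooth version of the Hopf--Lax form of Kantorovich duality; compare \citet{BGL}.

\begin{lemma}
\label{lem:potential}
Let $D_0,D_1$ be finite diagrams on $(\R^d,A)$. There are $r:\R^d\to[0,\infty)$ and $C^1$ functions $\psi_0,\psi_1:\R^d\to\R$ with the following properties. First, $\psi_0-\psi_1\geq r^q$. Second, each $\psi\in\{\psi_0,\psi_1\}$ satisfies
\begin{equation}
\label{eq:adm}
r\lesssim\delta,\quad |\psi|\lesssim\delta^q,\quad |\nabla\psi|\lesssim r^{q-1},\quad |\nabla\psi(y+h)-\nabla\psi(y)|\lesssim|h|\,(r(y)+|h|)^{q-2}.
\end{equation}
Third, for all finite diagrams $D_0',D_1'$,
\begin{equation}
\label{eq:dual}
w_q(D_0,D_1)^q\leq\psi_1(D_1')-\psi_0(D_0')+Cw_q(D_0,D_0')^q+Cw_q(D_1,D_1')^q.
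\end{equation}
\end{lemma}

\begin{proof}
Write $D_0=(y_i)$ and $D_1=(y_k')$. The bipartite matching polytope has integral vertices, so linear programming duality gives numbers $\alpha_i,\beta_k$ with
\[
w_q(D_0,D_1)^q=\sum_k\beta_k-\sum_i\alpha_i,\qquad \beta_k-\alpha_i\leq|y_i-y_k'|^q,\qquad -\alpha_i\leq\delta(y_i)^q,\qquad \beta_k\leq\delta(y_k')^q.
\]
Let $\Sigma$ consist of the pairs $(y_i,\alpha_i)$ and the pairs $(v,0)$ with $v\in A$. Put $\lambda=12\cdot2^q$ and
\[
f(y)=\min_{(v,a)\in\Sigma}\big(a+\lambda|y-v|^q\big),\qquad g(y)=\min_{(v,a)\in\Sigma}\big(a+|y-v|^q\big).
\]
Then $f(y_i)\leq\alpha_i$ and $g(y_k')\geq\beta_k$, so
\begin{equation}
\label{eq:fg}
w_q(D_0,D_1)^q\leq g(D_1)-f(D_0).
\end{equation}

For each $y$ choose a minimizer $(v,a)$ in the definition of $f(y)$, and let $\ell(y)=|y-v|$. We have $f(y)\leq\lambda\delta(y)^q$ and $a\geq-\delta(v)^q\geq-2^q(\delta(y)^q+\ell(y)^q)$. Hence $\ell\leq2\delta$ and $|f|\lesssim\delta^q$. Using the same pair $(v,a)$ at $y+h$ gives
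\begin{equation}
\label{eq:onesided}
f(y+h)\leq f(y)+\lambda q\,|h|\,(\ell(y)+|h|)^{q-1}.
\end{equation}
Set $B=q3^q$ and define
\[
r(y)=\sup_{u\in\R^d}\big(\ell(u)-B|u-y|\big).
\]
This function is $B$-Lipschitz, and $\ell\leq r\leq2\delta$. We claim that
\begin{equation}
\label{eq:slack}
g\leq f-7r^q.
\end{equation}
This is clear where $r(y)=0$. Otherwise choose $u$ with $\ell(u)-B|u-y|\geq r(y)/2$. Then $|u-y|\leq\ell(u)/B$ and $\ell(y)\leq r(y)\leq2\ell(u)$, so \eqref{eq:onesided} gives $f(u)\leq f(y)+\lambda\ell(u)^q/3$. Using the minimizer for $f(u)$ in the definition of $g(y)$, we obtain
\[
g(y)\leq f(u)-\lambda\ell(u)^q+(2\ell(u))^q\leq f(y)-7(2\ell(u))^q\leq f(y)-7r(y)^q.
\]

Next we smooth the functions $f_0=f-2r^q$ and $f_1=f-5r^q$. By \eqref{eq:onesided} and the Lipschitz bound on $r$, both satisfy
\begin{equation}
\label{eq:lip}
|f_i(y+h)-f_i(y)|\lesssim|h|\,(r(y)+|h|)^{q-1}.
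\end{equation}
Let $U=\{r>0\}$, and fix $0<\eta\leq1/(2B)$ depending only on $q$. On a ball with center $u\in U$ and radius $\eta r(u)$, the function $r$ lies between $r(u)/2$ and $2r(u)$. Whitney's construction \citep[Section 1.4]{H} gives points $u_k\in U$ and a smooth, locally finite partition of unity $(\chi_k)$ on $U$ such that $\chi_k$ is supported within distance $\eta r(u_k)$ of $u_k$, the supports have bounded overlap, and $|\nabla^s\chi_k|\lesssim r(u_k)^{-s}$ for $s=1,2$. Define $\psi_i=\sum_kf_i(u_k)\chi_k$ on $U$, and $\psi_i=f_i$ off $U$.

If $\eta$ is small enough, \eqref{eq:lip} gives $|f_i(u_k)-f_i(y)|\leq r(y)^q$ on the support of $\chi_k$. Thus $|\psi_i-f_i|\leq r^q$ everywhere, and for $y\in U$ and $s=1,2$,
\[
|\nabla^s\psi_i(y)|=\Big|\sum_k\big(f_i(u_k)-f_i(y)\big)\nabla^s\chi_k(y)\Big|\lesssim r(y)^{q-s}.
\]
For $y\notin U$ we have $|\psi_i(y+h)-\psi_i(y)|\lesssim|h|^q$, so $\nabla\psi_i(y)=0$. This proves the first three bounds in \eqref{eq:adm}. When $|h|<r(y)/(2B)$, the fourth follows by integrating $\nabla^2\psi_i$ along the segment from $y$ to $y+h$. Otherwise $r(y),r(y+h)\lesssim|h|$, and it follows from the third.

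Finally, $|\psi_i-f_i|\leq r^q$ and \eqref{eq:slack} give $\psi_0-\psi_1\geq r^q$, as well as $\psi_0+r^q\leq f$ and $g\leq\psi_1-r^q$. By \eqref{eq:fg},
\[
w_q(D_0,D_1)^q\leq\psi_1(D_1)-r^q(D_1)-\psi_0(D_0)-r^q(D_0).
\]
By \eqref{eq:adm} and Young's inequality, $|\psi_i(y+h)-\psi_i(y)|\leq r(y)^q+C|h|^q$. Apply this to the pairs of an optimal partial matching between $D_i$ and $D_i'$, and use $|\psi_i|\lesssim\delta^q$ at the unmatched points. We get $|\psi_i(D_i')-\psi_i(D_i)|\leq r^q(D_i)+Cw_q(D_i,D_i')^q$, which proves \eqref{eq:dual}.
\end{proof}

Call a pair $(\psi,r)$ \emph{admissible} if it satisfies \eqref{eq:adm} with the constants of Lemma \ref{lem:potential}. For fixed $r$ this condition is convex in $\psi$.

Now fix an integer $n$ and real numbers $m,L\geq1$ satisfying
\begin{equation}
\label{eq:param}
m\leq n^{1/q}\qquad\text{and}\qquad mL\leq n^{\min\{1/2,\,2/q\}},
\end{equation}
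and put $\theta=\exp(-L^2/(2d+2))$. Let $\T=(\R/2m\Z)^n$, and let $G,G'$ be independent standard Gaussian vectors in $\R^n$. Suppose $F$ is a Borel map from $\T$ to a finite set of finite diagrams.

For each ordered pair $(D,D')$ of values of $F$, fix an optimal partial matching. Use the inverse matching for $(D',D)$, and the identity when $D=D'$. Call a matched pair $(y,y')$ \emph{short} if $|y-y'|\leq\min\{\delta(y),\delta(y')\}$, and let $T(D,D')$ be the subfamily of $D$ consisting of the points in short pairs. In a pair that is not short, both $\delta(y)$ and $\delta(y')$ are at most $2|y-y'|$. Therefore
\begin{equation}
\label{eq:trim}
w_q(D,T(D,D'))^q\leq\sum_{y\in D\setminus T(D,D')}\delta(y)^q\leq2^qw_q(D,D')^q.
\end{equation}
Our smoothed version of $F$ is the family of positive measures $\mu_z$, $z\in\T$, defined by
\[
\mu_z(\psi)=\E\,\psi\big(T(F(z+G),F(z+G'))\big).
\]
These measures live on a fixed finite set, and their weights are smooth in $z$. We write $\partial_j\mu_z$ for the derivative in $z_j$. The purpose of $T$ is to tie every surviving point of $F(z+G)$ to a nearby point of a diagram that is independent of $G$.

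\begin{lemma}
\label{lem:derivative}
For every $z\in\T$ and all admissible pairs $(\psi^1,r_1),\dots,(\psi^n,r_n)$,
\[
\frac1n\sum_{j=1}^n\Big(m\,\partial_j\mu_z(\psi^j)-\mu_z(r_j^q)\Big)\leq C\,\E\,w_q(F(z+G),F(z+G'))^q+Cm\theta\,\E\,w_q(F(z+G'),\emptyset)^q.
\]
\end{lemma}

\begin{proof}
Write $D=F(z+G)$, $D'=F(z+G')$, $\Psi=(\psi^1,\dots,\psi^n)$ and $\sigma=(\frac1n\sum_jr_j^q)^{1/q}$. Differentiating the two Gaussian densities gives $\partial_j\mu_z(\psi)=\E\,(G_j+G_j')\psi(T(D,D'))$. We exchange $G$ and $G'$ in the second term and use $\E\,G_j\psi(D')=0$ to get
\[
\partial_j\mu_z(\psi)=\E\,G_j\big[\psi(T(D,D'))+\psi(T(D',D))-2\psi(D')\big].
\]
For $y\in\R^d\setminus A$ define
\[
Z_y=\sum_{j=1}^nG_j\nabla\psi^j(y)\in\R^d,\qquad V_y(h)=\big(\psi^j(y+h)-\psi^j(y)-\nabla\psi^j(y)\cdot h\big)_{j=1}^n\in\R^n.
\]
If $y\in D'$ forms a short pair with $y+h\in D$, put $t_y=|h|$ and $v_y=V_y(h)$. For every other $y\in D'$, put $t_y=\delta(y)$ and $v_y=-2\Psi(y)$. In both cases $v_y$ belongs to the set
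\[
S_y=\{V_y(h)\mid |h|\leq\delta(y)\}\cup\{-2\Psi(y)\},
\]
which depends only on the position of $y$. Let $\xi_y=\sup_{v\in S_y}(G\cdot v-L|v|)_+$. The formula for $\partial_j\mu_z$ now yields
\begin{equation}
\label{eq:three}
\frac mn\sum_{j=1}^n\partial_j\mu_z(\psi^j)\leq\E\sum_{y\in D'}\frac mn\Big(t_y|Z_y|+L|v_y|+\xi_y\Big).
\end{equation}
By \eqref{eq:trim}, $\sum_{y\in D'}t_y^q\lesssim w_q(D,D')^q$. We bound the three terms of \eqref{eq:three} in turn.

For the first, let $q'=q/(q-1)\leq2$. By \eqref{eq:param}, $(m/n)^{q'}\leq1/n$. So for each fixed $y$, \eqref{eq:adm} gives
\begin{equation}
\label{eq:first}
\E\Big(\frac mn|Z_y|\Big)^{q'}\leq\frac1n\big(\E|Z_y|^2\big)^{q'/2}\lesssim\frac1n\Big(\sum_jr_j(y)^{2(q-1)}\Big)^{q'/2}\leq\sigma(y)^q.
\end{equation}

For the second, we use the last bound in \eqref{eq:adm}. By the power mean inequality if $q\leq4$, and by monotonicity of the $\ell_p$ norms if $q\geq4$,
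\[
|V_y(h)|\lesssim|h|^2\Big(\sum_j(r_j(y)+|h|)^{2q-4}\Big)^{1/2}\leq n^{\max\{1/2,\,1-2/q\}}\,|h|^2(\sigma(y)+|h|)^{q-2}.
\]
Also $|\Psi(y)|\lesssim\sqrt n\,\delta(y)^q$. Together with \eqref{eq:param}, these show that for every $y\in D'$,
\begin{equation}
\label{eq:second}
\frac{mL}n|v_y|\lesssim t_y^2\,(\sigma(y)+t_y)^{q-2}.
\end{equation}

For the third, fix $y$. By \eqref{eq:adm}, the Lipschitz constant of $V_y$ on the ball $|h|\leq\delta(y)$ is at most $C\sqrt n\,\delta(y)^{q-1}$. Hence every vector in $S_y$ has norm at most $C\sqrt n\,\delta(y)^q$, and $S_y$ contains a $C\theta\sqrt n\,\delta(y)^q$-dense subset with at most $(3/\theta)^d+1$ elements. Each fixed vector $v$ satisfies $\E(G\cdot v-L|v|)_+\leq|v|e^{-L^2/2}=|v|\theta^{d+1}$, and the function $v\mapsto(G\cdot v-L|v|)_+$ is $(|G|+L)$-Lipschitz. Since $\E|G|\leq\sqrt n$ and $L\leq\sqrt n$,
\begin{equation}
\label{eq:third}
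\frac mn\,\E\,\xi_y\lesssim\frac mn\sqrt n\,\delta(y)^q\big(\theta^{-d}\theta^{d+1}+\theta\sqrt n\big)\lesssim m\theta\,\delta(y)^q.
\end{equation}

For any $\kappa>0$, Young's inequality and \eqref{eq:second} give
\[
\frac mn\big(t_y|Z_y|+L|v_y|\big)\leq\kappa\Big(\frac mn|Z_y|\Big)^{q'}+\kappa\,\sigma(y)^q+C_\kappa t_y^q.
\]
Because $D'$ is independent of $G$, we may condition on $D'$ and apply \eqref{eq:first} and \eqref{eq:third} to each of its points. For a sufficiently small $\kappa$ depending only on $q$ and $d$, the right side of \eqref{eq:three} is then at most
\[
\E\,\sigma^q(D')+C\,\E\,w_q(D,D')^q+Cm\theta\,\E\,\delta^q(D').
\]
Here $\delta^q(D')=w_q(D',\emptyset)^q$. Since $\sigma\lesssim\delta$, \eqref{eq:trim} gives $\sigma^q(D')\leq\sigma^q(T(D',D))+Cw_q(D,D')^q$. By symmetry, $\E\,\sigma^q(T(D',D))=\mu_z(\sigma^q)=\frac1n\sum_j\mu_z(r_j^q)$, which completes the proof.
\end{proof}

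\begin{theorem}
\label{thm:ineq}
Let $2\leq q<\infty$, and let $n,m,L$ and $\theta$ be as above, subject to \eqref{eq:param}. Let $F$ be a Borel map with finitely many values from $\T$ to a $q$-Wasserstein space over $\R^d$. If $z$ is uniformly distributed on $\T$ and independent of $G$, then
\[
\frac1n\sum_{j=1}^n\E\,w_q(F(z),F(z+me_j))^q\leq C_0\Big(\E\,w_q(F(z),F(z+G))^q+m\theta\,\E\,w_q(F(z),o)^q\Big),
\]
where $C_0$ depends only on $q$ and $d$.
\end{theorem}

\begin{proof}
Suppose first that the target is $\Dgm_q(\R^d,A)$. Finite diagrams are dense, so we may assume that the values of $F$ are finite. Let $S=\E\,w_q(F(z),F(z+G))^q$ and $M=\E\,w_q(F(z),o)^q$. For each $j$ and $z$, let $\psi_0^{j,z},\psi_1^{j,z},r_{j,z}$ be given by Lemma \ref{lem:potential} for the pair $(F(z),F(z+me_j))$. We make one choice for each of the finitely many pairs that occur. Put $\psi_s^{j,z}=(1-s)\psi_0^{j,z}+s\psi_1^{j,z}$.

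Apply \eqref{eq:dual} with $D_0'=T(F(z+G),F(z+G'))$, and with $D_1'$ defined in the same way at $z+me_j$. By \eqref{eq:trim} and the triangle inequality, the last two terms of \eqref{eq:dual} have expectation at most $CS$. Therefore
\[
\E\,w_q(F(z),F(z+me_j))^q\leq\E\big[\mu_{z+me_j}(\psi_1^{j,z})-\mu_z(\psi_0^{j,z})\big]+CS.
\]
Differentiating $\mu_{z+sme_j}(\psi_s^{j,z})$ in $s$ and using $\psi_0^{j,z}-\psi_1^{j,z}\geq r_{j,z}^q$, we find
\[
\mu_{z+me_j}(\psi_1^{j,z})-\mu_z(\psi_0^{j,z})\leq\int_0^1\Big(m\,\partial_j\mu_{z+sme_j}(\psi_s^{j,z})-\mu_{z+sme_j}(r_{j,z}^q)\Big)\,ds.
\]
Integrate over $z$, substitute $z-sme_j$ for $z$, and average over $j$. For each $s$ and $z$, the resulting integrand is the left side of Lemma \ref{lem:derivative} for the admissible pairs $(\psi_s^{j,\,z-sme_j},r_{j,\,z-sme_j})$, $1\leq j\leq n$. Its integral is thus at most $C(S+m\theta M)$, as required.

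For $\PP_q(\R^d)$ we pass from measures to diagrams, much as in \citet{PW}. By approximation, we may assume that for some $N$ each value of $F$ is the uniform measure on a family of $N$ nonzero points. Multiply these points by $N^{-1/q}$ and regard them as a diagram on $(\R^d,\{0\})$. This preserves the distance to the base point. A partial matching between two such diagrams leaves equally many points unmatched on the two sides, and pairing those points multiplies the cost by at most $2$. So distances change by a factor between $1/2$ and $1$, and the first case applies.
\end{proof}

The last term in Theorem \ref{thm:ineq} is what makes the inequality consistent with \citet{ANN}. Its coefficient is so small that it vanishes in the limit whenever the distance to the base point is polynomial in $n$. This gives our main result.

\begin{theorem}
\label{thm:main}
Let $1\leq q<\infty$, and suppose a Banach space $X$ embeds coarsely or uniformly into a $q$-Wasserstein space. Then there is $c>0$ such that for all $n\geq2$ and all unit vectors $x_1,\dots,x_n\in X$,
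\begin{equation}
\label{eq:main}
\E\,\Big\|\sum_{j=1}^n\eps_jx_j\Big\|\geq
\begin{cases}
c\,n^{1/q}&\text{if }q>2,\\
c\sqrt{n/\log n}&\text{if }q\leq2.
\end{cases}
\end{equation}
In particular, $X$ has cotype $p$ for every $p>\max\{q,2\}$.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:snowflake} we may assume $q\geq2$. We first obtain a map $\Phi$ from $X$ into the target and constants $a,b,K>0$ such that $b^q>2C_0(4a)^q$ and
\begin{equation}
\label{eq:threshold}
\begin{aligned}
w_q(\Phi(x),\Phi(x'))&\leq a(1+\|x-x'\|)&&\text{for all }x,x',\\
w_q(\Phi(x),\Phi(x'))&\geq b&&\text{if }\|x-x'\|\geq K.
\end{aligned}
\end{equation}
By subdividing segments, the first condition holds as soon as points at distance at most $1$ have images at distance at most $a$. For a coarse embedding, take $a=\rho_+(1)+1$ and $b=\rho_-(K)$ with $K$ large. For a uniform embedding $\Phi_0$, let $b>0$ be a lower bound for the distance between the images of points at distance at least $1$. Choose $a$ small, then choose $\tau>0$ such that points at distance at most $\tau$ have images at distance at most $a$. Set $\Phi(x)=\Phi_0(\tau x)$ and $K=1/\tau$.

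Let $L^2=(2d+2)(q+2)\log n$, so that $\theta=n^{-q-2}$. Let $m=n^{1/q}$ if $q>2$, and $m=\sqrt n/L$ if $q=2$. For large $n$ we have $m,L\geq1$, and \eqref{eq:param} holds. For $t\in\R/2m\Z$, let $\langle t\rangle\in[0,m]$ be the distance from $t$ to $0$. Given unit vectors $x_1,\dots,x_n$, define $u:\T\to X$ by
\[
u(z)=\frac{2(K+2)}m\sum_{j=1}^n\langle z_j\rangle\,x_j.
\]
Choose a Borel map $\tilde u:\T\to X$ with finitely many values and $\|\tilde u-u\|\leq1$, and let $F=\Phi\circ\tilde u$. We estimate the three terms of Theorem \ref{thm:ineq}.

Since $\langle z_j+m\rangle=m-\langle z_j\rangle$ and $\langle z_j\rangle$ is uniform on $[0,m]$, we have $\|u(z+me_j)-u(z)\|\geq K+2$ with probability $1/2$. By \eqref{eq:threshold}, the left side is at least $b^q/2$.

Let $\gamma=(\E\|\sum_jG_jx_j\|^q)^{1/q}$. The variables $\langle z_j+G_j\rangle-\langle z_j\rangle$ are independent. They are symmetric, because the pair $(z_j,z_j+G_j)$ is exchangeable on the circle, and their absolute values are at most $|G_j|$. The contraction principle for random signs and \eqref{eq:threshold} give
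\[
\big(\E\,w_q(F(z),F(z+G))^q\big)^{1/q}\leq a\Big(3+\frac{2(K+2)\gamma}m\Big).
\]

Lastly, $w_q(F(z),o)\leq w_q(\Phi(0),o)+a(2+2(K+2)n)$. Hence $m\theta\,\E\,w_q(F(z),o)^q=O(1/n)$, uniformly in the choice of the vectors $x_j$.

Theorem \ref{thm:ineq} now gives
\[
\frac{b^q}2\leq C_0\,a^q\Big(3+\frac{2(K+2)\gamma}m\Big)^q+O(1/n).
\]
As $b^q>2C_0(4a)^q$, there is $n_0$ such that $\gamma\geq m/(2K+4)$ for all $n\geq n_0$ and all unit vectors $x_1,\dots,x_n$. For the unit vector basis of $\ell_\infty^n$ we have $\gamma=O(\sqrt{\log n})$, so $X$ satisfies the hypothesis of Theorem \ref{thm:mp}. That theorem yields \eqref{eq:main} for $n\geq n_0$. The left side of \eqref{eq:main} is always at least $1$, so decreasing $c$ covers the remaining $n$.

For the last assertion, let $\|x_1\|\geq\dots\geq\|x_N\|>0$ and $R=\E\|\sum_{j}\eps_jx_j\|$. For each $n\leq N$ the contraction principle gives
\[
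R\geq\|x_n\|\;\E\,\Big\|\sum_{j=1}^n\eps_j\frac{x_j}{\|x_j\|}\Big\|.
\]
By \eqref{eq:main}, $\sum_n\|x_n\|^p$ is at most a constant multiple of $R^p$ whenever $p>\max\{q,2\}$.
\end{proof}

In particular, for $q>2$, a Banach space with a normalized symmetric basis $(e_i)$ satisfying $\liminf_nn^{-1/q}\|\sum_{i\leq n}e_i\|=0$ coarsely embeds into no $q$-Wasserstein space. This is the analogue of the criterion of \citet{JR} for Hilbert space.

To apply Theorem \ref{thm:main} with diagrams as the domain, we need all of $\ell_p$ inside $\Dgm_p$. We place the coordinates at separate sites along the diagonal, as in \citet{W}, and use the radial gluing of \citet{BL}. When $p=\infty$, we read $c_0$ for $\ell_p$.

\begin{lemma}
\label{lem:lp}
For $1\leq p\leq\infty$, the space $\ell_p$ admits a bi-Lipschitz embedding into $\Dgm_p$. For $p<\infty$ it also admits one into $\PP_p(\R)$.
\end{lemma}

\begin{proof}
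Given positive numbers $c_i$, we first embed the box $\{v\in\ell_p\mid0\leq v_i\leq c_i\}$ isometrically. Choose points $b_i$ on the diagonal with $|b_i-b_k|\geq c_i+c_k$ for $i\neq k$, and let $\nu=(-1,1)/\sqrt2$. Send $v$ to the diagram with points $b_i+v_i\nu$ for $v_i>0$. Matching points with different indices costs at least as much as leaving both unmatched, so the distance between the images of $v$ and $v'$ is $\|v-v'\|_p$.

Let $(\chi_k)_{k\geq0}$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $2^k$, so that $\chi_k(2^k)=1$ and $\chi_0=1$ on $[0,1]$. Each map $f_k(x)=\chi_k(\|x\|_p)\,x$ on $\ell_p$ is $5$-Lipschitz and is bounded in norm by $2^{k+1}$. For any $x,x'$, at most four of the vectors $f_k(x)-f_k(x')$ are nonzero, and their sum is $x-x'$. Listing the positive and negative parts of all coordinates of all the $f_k(x)$ therefore gives a bi-Lipschitz embedding of $\ell_p$ into a box.

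For measures, let $u_i=2^{i/p}\mathbf 1_{(0,2^{-i})}\in L_p(0,1)$ for $i\geq0$. The functions $u_i-2^{-1/p}u_{i+1}$ have disjoint supports and equal norms. Since the identity minus $2^{-1/p}$ times the shift is invertible on $\ell_p$, the sequence $(u_i)$ is equivalent to the unit vector basis of $\ell_p$. If $v\geq0$, then $\sum_iv_iu_i$ is non-increasing, and the $L_p$ distance between non-increasing functions equals the distance $w_p$ between their laws. This embeds the positive cone of $\ell_p$, and $\ell_p$ embeds into that cone by taking positive and negative parts.
\end{proof}

Taking $X=\ell_q$, we see that the bound \eqref{eq:main} is optimal for $q>2$.

\begin{corollary}
\label{cor:lp}
Let $1\leq p\leq\infty$, $1\leq q<\infty$ and $d\geq1$. Then $\ell_p$ coarsely embeds into $\Dgm_q$ if and only if $p\leq\max\{q,2\}$. The same holds with $\PP_q(\R^d)$ in place of $\Dgm_q$.
\end{corollary}

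\begin{proof}
If $p>\max\{q,2\}$, the unit vector basis of $\ell_p$ violates \eqref{eq:main}. Otherwise compose the embeddings of Theorem \ref{thm:lp} and Lemma \ref{lem:lp}.
\end{proof}

\begin{corollary}
\label{cor:dgm}
Let $2<p\leq\infty$ and $1\leq q<\infty$. Then $\Dgm_p$ coarsely embeds into some $q$-Wasserstein space if and only if $p\leq q$. The same is true for uniform embeddings, and for $\PP_p(\R^k)$ in place of $\Dgm_p$ when $p<\infty$. In particular, if $q<p$, then $\Dgm_p$ embeds neither coarsely nor uniformly into $\Dgm_q$ or into any $\PP_q(\R^d)$.
\end{corollary}

\begin{proof}
If $q<p$, an embedding would restrict to the copy of $\ell_p$ given by Lemma \ref{lem:lp}, contradicting Theorem \ref{thm:main}. If $p\leq q$, apply Corollary \ref{cor:snowflake}.
\end{proof}

Since $\ell_2$ embeds into $\Dgm_2$, the case $q=2$ recovers the nonembeddability theorems of \citet{JR} for $\ell_p$ and of \citet{BW} and \citet{W} for diagrams.

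Three questions are not settled here. The embedding in Corollary \ref{cor:dgm} for $p<q$ increases the dimension, and we do not know whether $\Dgm_p$ coarsely embeds into the planar space $\Dgm_q$. Our method does not compare $\Dgm_p$ with $\Dgm_q$ when $q<p\leq2$. We also do not know whether the logarithm in \eqref{eq:main} is needed.

\end{document}
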